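# The Worst-Case Rate of Harmonic Q-learning under Linear Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular Q-learning with visit-count learning rates $1/n$, independently sampled state-action pairs, bounded rewards and discount factor $\gamma>1/2$. Its error is $O(t^{-(1-\gamma)})$. We show that, in the worst case over MDPs, no linear combination of past iterates improves this exponent, provided that the weights do not use the observed rewards and successor states. The weights may be negative, unbounded and matrix-valued. The counterexamples have six states and one tie between optimal actions. Ties are essential: over finite MDPs with unique optimal actions, the best exponent is an explicit number $\kappa(\gamma)\in(1-\gamma,1/2)$, and $\kappa(\gamma)\sim\frac{27}{16}(1-\gamma)$ as $\gamma\to1$.

## 1 INTRODUCTION

For Q-learning with harmonic learning rates and $\gamma>1/2$, Szepesvári (1997) gave the almost sure error bound $O(t^{-R(1-\gamma)})$, where $R$ is the ratio of the smallest to the largest sampling probability. The slowness of the last iterate is now well understood. Even-Dar and Mansour (2003) showed that the convergence time can be exponential in $1/(1-\gamma)$. Devraj and Meyn (2017, 2020) obtained the mean-square rate $t^{-2(1-\gamma)}$, and Wang (2026) studies the transient through a distributional expansion. Larger learning rates restore the exponent $1/2$ (Devraj and Meyn, 2017; Wainwright, 2019). Polyak–Ruppert averaging does so too, for learning rates that decay more slowly than $1/t$ (Li et al., 2023).

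A lower bound for the last iterate leaves open whether the same run contains a better estimate. The slow part of the error is very regular: in a one-state problem it is a random multiple of $t^{-(1-\gamma)}$, which one step of Richardson extrapolation removes. We determine how far any linear extrapolation can improve Szepesvári's bound. The factor $R$ can be replaced by $1$, and over all finite MDPs nothing more is possible. The reason is that the maximum over two tied actions turns one slowly rotating error mode into infinitely many harmonics. Without ties a strict improvement is possible, and we find its exact size.

Extrapolation of iterates has been studied in optimization by Scieur et al. (2017), Bach (2020) and Luner and Grimmer (2024). For constant learning rates, Zhang and Xie (2024) extrapolate between runs of Q-learning, and Zhang et al. (2024) show that nonsmoothness changes the order of the bias. Ties also drive the last-iterate lower bound of Li et al. (2024), which concerns the power of $1/(1-\gamma)$. To our knowledge, none of this work gives a lower bound for all linear combinations of Q-learning iterates.

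Two of our tools are borrowed. Constructing weights from a conformal map adapts the Faber construction for semi-iterative methods (Eiermann et al., 1985). Limiting noisy extrapolation by harmonic measure is classical (see Trefethen, 2020).

## 2 Q-LEARNING AND LINEAR READ-OUTS

Fix $1/2<\gamma<1$. An MDP has finitely many states, each with its own finite action set. We write $j=(x,a)$ for a state-action pair and identify a single-action state with its pair. The pairs $j_1,j_2,\dots$ are drawn independently from a distribution $p>0$. Given the past and $j_t=j$, the successor $y_t$ has law $P(j,\cdot)$ and the reward $r_t$ has mean $\bar r(j)$. Rewards are uniformly bounded.

Put $S_t(j)=1+\#\{1\le s\le t:j_s=j\}$ and $V_t(x)=\max_aQ_t(x,a)$. Starting from a fixed $Q_0$, the algorithm updates entry $j_t$ with learning rate $1/S_t(j_t)$. Equivalently,

$$S_t(j)Q_t(j)=Q_0(j)+\sum_{s=1}^t\mathbf 1\{j_s=j\}\bigl(r_s+\gamma V_{s-1}(y_s)\bigr).\tag{1}$$

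The iterates are uniformly bounded. The operator $(TQ)(j)=\bar r(j)+\gamma\sum_yP(j,y)\max_aQ(y,a)$ is a $\gamma$-contraction in the maximum norm $\|\cdot\|$, with fixed point $Q^*$.

A *linear read-out* is an estimate

$$\bar Q_t=\sum_{s=0}^tW_{t,s}Q_s,$$

where the real matrices $W_{t,s}$ are arbitrary functions of $\gamma$, the set of pairs, $p$ and $j_1,\dots,j_t$. Examples are the last iterate, weighted averages in global or local time, and Richardson schemes of any order.

We use two notations for orders of magnitude.

- $X_t=\widetilde O(t^\sigma)$ means that, for every $\epsilon>0$, the variable $\sup_{t\ge1}t^{-\sigma-\epsilon}\|X_t\|$ has finite moments of all orders. Such a bound holds both almost surely and in mean.
- $X_t\preceq t^\sigma$ means only that $\Pr(|X_t|>t^{\sigma+\epsilon})\to0$ for every $\epsilon>0$.

## 3 THE MAIN RESULTS

All counterexamples below use uniform sampling, so that $R=1$, together with $Q_0=0$ and rewards in $[-2,2]$. They do not change with $t$.

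**THEOREM 3.1** *Assume the setting of Section 2.*

*(a) In every MDP, $\|Q_t-Q^*\|\le Bt^{-(1-\gamma)}$ for a random $B$ with finite moments.*

*(b) There is a family of six-state MDPs, in which one state has two actions and the others have one, with the following property. For every linear read-out and every $\beta>1-\gamma$, there is a member of the family on which $t^\beta\|\bar Q_t-Q^*\|$ is not bounded in probability.*

Part (a) is what the mean-square theory predicts, and we include it to show that (b) is sharp. For the mean error, even knowing the transition probabilities does not help.

**THEOREM 3.2** *For every $\beta>1-\gamma$ there are two five-state MDPs, differing only in the reward distribution at one state, such that no linear read-out satisfies $E\|\bar Q_t-Q^*\|=O(t^{-\beta})$ on both.*

Call an MDP *tie-free* if every state has a unique optimal action. Define

$$\kappa(\gamma)=\frac{\pi\tan\theta}{2(\pi-\theta)}\,\cot\frac{\pi\theta}{\pi-\theta},\qquad\theta=\arccos\frac1{2\gamma}.\tag{2}$$

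**THEOREM 3.3** *Assume the setting of Section 2.*

*(a) There is a read-out with scalar weights, depending only on $\gamma$, such that $\bar Q_t-Q^*=\widetilde O(t^{-\kappa(\gamma)})$ in every tie-free MDP.*

*(b) For every linear read-out and every $\beta>\kappa(\gamma)$, there is a finite single-action MDP on which $t^\beta\|\bar Q_t-Q^*\|$ is not bounded in probability.*

*(c) For every finite list of tie-free MDPs, some read-out has error $\widetilde O(t^{-1/2})$ on all of them.*

For example, $\kappa(1/\sqrt2)=2/(3\sqrt3)$ and $\kappa(0.9)\approx0.156$. Differentiating (2) at $\theta=\pi/3$ gives $\kappa(\gamma)/(1-\gamma)\to27/16$ as $\gamma\to1$. The three theorems are proved in seven steps.

**Step 1. Logarithmic time.** The first lemma shows why $R$ plays no role.

**LEMMA 3.4** *Let $U_s$ be bounded complex variables adapted to the history $\mathcal F_s$, and let $A_0$ be a constant. Put*

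$$A_t=\frac{A_0+\sum_{s\le t}\mathbf 1\{j_s=j\}U_s}{S_t(j)},\qquad u_s=\frac{E[\mathbf 1\{j_s=j\}U_s\mid\mathcal F_{s-1}]}{p(j)}.$$

*Then $A_t=t^{-1}\sum_{s\le t}u_s+\widetilde O(t^{-1/2})$.*

*Proof.* We have

$$p(j)\Bigl(tA_t-\sum_{s\le t}u_s\Bigr)=A_0+N_t-\bigl(S_t(j)-p(j)t\bigr)A_t,$$

where $N_t$ and $S_t(j)-p(j)t$ are martingales with bounded increments. Both are $\widetilde O(t^{1/2})$, by Azuma's inequality and a union bound over $t$. Finally, $A_t$ is bounded. $\square$

For functions of $\tau\ge0$, write $h_1\equiv h_2$ if $(h_1-h_2)(\log t)=\widetilde O(t^{-1/2})$ over real $t\ge1$. Derivatives are taken almost everywhere. Define the Lipschitz function

$$g(\tau)=e^{-\tau}\int_0^{e^\tau}TQ_{\lfloor u\rfloor}\,du,$$

with coordinates $g_j$. Lemma 3.4 applied to (1), followed by differentiation of $g$, gives

$$Q_{\lfloor e^\tau\rfloor}\equiv g(\tau),\qquad g'\equiv Tg-g.\tag{3}$$

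Fix $\sigma\in(1/2,\gamma)$. By (3), the function $m(\tau)=e^\tau\|g(\tau)-Q^*\|$ satisfies $m(\tau)\le Ce^{\sigma\tau}+\gamma\int_0^\tau m$, where $C$ has finite moments. Grönwall's inequality gives $m(\tau)\le C'e^{\gamma\tau}$ with $C'$ a constant multiple of $C$. This proves Theorem 3.1(a).

Integrating $(e^{\mu\tau}h)'$ gives a fact that we use repeatedly:

$$h'\equiv-\mu h\quad\Longrightarrow\quad h\equiv Ze^{-\mu\tau}\tag{4}$$

for some random variable $Z$. If $\operatorname{Re}\mu\ge1/2$, we may take $Z=0$.

**Step 2. What an accurate read-out must do.** Let $\mathcal G=\sigma(j_s,y_s:s\ge1)$. Let $\xi_1,\xi_2,\dots$ be independent, uniform on $[-1,1]$, and independent of $\mathcal G$.

For $\mathcal G$-measurable complex coefficients, $X=\sum_sa_s\xi_s$ satisfies $E[|X|^2\mid\mathcal G]=\|a\|_2^2/3$ and $E[|X|^4\mid\mathcal G]\le3E[|X|^2\mid\mathcal G]^2$. The Paley–Zygmund inequality gives $\Pr(|X|\ge\|a\|_2/3\mid\mathcal G)\ge1/12$. Hence

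$$\sum_{s\le t}a_{t,s}\xi_s\preceq t^\sigma\quad\Longrightarrow\quad\|a_t\|_2\preceq t^\sigma.\tag{5}$$

Every counterexample has a single-action state $o$ that no other state can reach. All mean rewards outside $o$ are zero, so $Q^*=0$ there. The state $o$ is attached to the rest in one of three ways:

- (A) it is absorbing and pays $0$;
- (B$_x$) it moves to a state $x\ne o$ and pays $0$;
- (C$_x$) it moves to $x\ne o$ and pays $1+\xi_s$ at time $s$.

We couple these versions so that their runs agree outside $o$. By (1),

$$\bar Q_t(o)=\sum_{s=1}^tb_{t,s}\bigl(r_s+\gamma V_{s-1}(y_s)\bigr)+D_t,\qquad b_{t,s}=\mathbf 1\{j_s=o\}\sum_{u=s}^t\frac{W_{t,u}(o,o)}{S_u(o)}.\tag{6}$$

Here $D_t$ is linear in the entries outside $o$ and is the same in all versions. The array $b$ depends only on the sampled pairs. Its law is therefore the same for all MDPs on a given set of pairs.

Suppose the error is $\preceq t^{-\beta}$ in versions (B$_x$) and (C$_x$), where $\beta>0$. Subtracting the two errors gives $(\sum_sb_{t,s}-1)+\sum_sb_{t,s}\xi_s\preceq t^{-\beta}$. The same holds with $-\xi$ in place of $\xi$, so each of the two terms is $\preceq t^{-\beta}$. By (5),

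$$\sum_sb_{t,s}\to1\ \text{ in probability},\qquad\|b_t\|_2\preceq t^{-\beta}.\tag{7}$$

Put

$$\langle b_t,h\rangle=\sum_{s\le t}b_{t,s}h(\log s),\qquad\phi_t(\mu)=\langle b_t,e^{-\mu\tau}\rangle=\sum_{s\le t}b_{t,s}s^{-\mu}.$$

Call a random function $h$ *erased* if $\langle b_t,h\rangle\preceq t^{-\beta}$. Finite linear combinations of erased functions are erased, even with random coefficients. By (7) and Cauchy–Schwarz, every $h\equiv0$ is erased.

If the error is also $\preceq t^{-\beta}$ in version (A), subtracting (A) from (B$_x$) gives $\sum_sb_{t,s}V_{s-1}(x)\preceq t^{-\beta}$. By (3), for a single-action state $x$ this says that

$$g_x\text{ is erased.}\tag{8}$$

The next lemma separates the individual modes of a linear subsystem.

**LEMMA 3.5** *Let $Y\not\ni o$ be a closed set of single-action states that pay $\xi_s$ at time $s$, and let $P_Y$ be its transition matrix. Suppose $(I-\gamma P_Y)v=\mu v$, with $v\ne0$ and $\operatorname{Re}\mu<1/2$.*

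*(a) If (7) holds and $g_y$ is erased for every $y\in Y$, then $e^{-\mu\tau}$ is erased.*

*(b) If $\tilde v$ is a left eigenvector for $\mu$ with $\tilde vv\ne0$, then $\tilde v\,g|_Y\equiv Ze^{-\mu\tau}$, where $\Pr(Z\ne0\mid\mathcal G)>0$ almost surely.*

*Proof.* For $y\in Y$ define

$$d_t(y)=\frac{\gamma}{S_t(y)}\sum_{s\le t}\mathbf 1\{j_s=y\}\,s^{-\mu}v(y_s).$$

Since $\operatorname{Re}\mu\ge1-\gamma>0$, we have $\sum_{s\le t}s^{-\mu}=t^{1-\mu}/(1-\mu)+O(1)$. Lemma 3.4 then gives $d_t=t^{-\mu}v+\widetilde O(t^{-1/2})$.

On $Y$, recursion (1) is linear. The sequence $d$ is its solution for the complex rewards

$$\eta_s=\gamma\bigl(s^{-\mu}v(y_s)-d_{s-1}(y_s)\bigr)\quad\text{when }j_s\in Y.$$

Put $\eta_s=0$ at other times, so that $\eta_s=\widetilde O(s^{-1/2})$.

Let $\Phi_t$ be a $\mathcal G$-measurable linear form in the entries on $Y$ up to time $t$. Then $\Phi_t(Q)=\sum_{s\le t}a_{t,s}\xi_s$ and $\Phi_t(d)=\sum_{s\le t}a_{t,s}\eta_s$, with the same coefficients. By (5) and Cauchy–Schwarz,

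$$\Phi_t(Q)\preceq t^\sigma\quad\Longrightarrow\quad\Phi_t(d)\preceq t^\sigma.\tag{9}$$

For (a), apply (9) to $\Phi_t(Q)=\sum_sb_{t,s}Q_{s-1}(y)$, where $v(y)\ne0$.

For (b), the expansion follows from (3) and (4). Let $E_0=\{\Pr(Z\ne0\mid\mathcal G)=0\}$. Then $\mathbf 1_{E_0}\tilde vQ_t|_Y\preceq t^{-1/2}$, so (9) gives $\mathbf 1_{E_0}t^{-\mu}\preceq t^{-1/2}$. This forces $\Pr(E_0)=0$. $\square$

**Step 3. Moving a bound through the complex plane.** We need a version of the two-constants theorem for random functions.

**LEMMA 3.6** *Let $\Omega$ be an open half-plane or annulus, with harmonic measure $\mathfrak m$ at $z_0\in\Omega$. Let $G_t$ be random functions, analytic in $\Omega$ and bounded and continuous on its closure. Suppose that $\sup|G_t|\preceq t^C$ for some $C$. Suppose also that $G_t(z)\preceq t^{\sigma(z)}$ for each $z\in\partial\Omega$, where $\sigma$ is bounded and measurable. Then $G_t(z_0)\preceq t^{\int\sigma\,d\mathfrak m}$.*

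*Proof.* Subharmonicity gives $\log|G_t(z_0)|\le\int\log|G_t|\,d\mathfrak m$ (Ransford, 1995). The variables

$$u_t(z)=\Bigl(\frac{\log|G_t(z)|}{\log t}-\sigma(z)\Bigr)^+\mathbf 1\{\sup|G_t|\le t^{C+1}\}$$

are uniformly bounded and tend to zero in probability for each boundary point $z$. Hence $E\int u_t\,d\mathfrak m\to0$. The indicator equals one with probability tending to one, and the claim follows. $\square$

**Step 4. Proof of Theorem 3.1(b).** The states are $0,1,2,c,\ell,o$.

- From $y\in Y=\{0,1,2\}$ the chain moves to $y\pm1\pmod 3$ with probabilities $q_\pm$, and otherwise stays. These states pay $\xi_s$.
- State $c$ pays $0$ and has two actions, $+$ and $-$. They lead to $y\in Y$ with probabilities $\frac13\bigl(1\pm\cos\frac{2\pi y}3\bigr)$.
- State $\ell$ pays $0$. It stays with probability $q$ and otherwise moves to $c$.

The family consists of all choices of $q_+,q_-,q$ and all attachments of $o$. Suppose a read-out has error $\preceq t^{-\beta}$ on the whole family, so that (7) and (8) hold. Fix $\varrho\in(1-\gamma,1/2)$. It suffices to prove $\beta\le\varrho$.

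*The tie creates harmonics.* The constant vector is an eigenvector of $I-\gamma P_Y$ with eigenvalue $1-\gamma$. By Lemma 3.5(a), $e^{-(1-\gamma)\tau}$ is erased. The vector $v(y)=e^{2\pi iy/3}$ is an eigenvector with eigenvalue

$$\mu=1-\gamma+\tfrac32\gamma(q_++q_-)+i\tfrac{\sqrt3}2\gamma(q_--q_+).$$

We can therefore arrange $\mu=\varrho+i\omega$ for any $0<\omega\le\omega_0:=(\varrho-1+\gamma)/\sqrt3$.

Put $\bar g=\frac13\sum_yg_y$ and $\hat g=\frac13\sum_y\overline{v(y)}g_y$. By Lemma 3.5(b),

$$\bar g\equiv Z_0e^{-(1-\gamma)\tau},\qquad\hat g\equiv Z_1e^{-\mu\tau},\qquad\Pr(Z_1\ne0\mid\mathcal G)>0\ \text{ a.s.}$$

At $c$, equation (3) reads $g_{c,\pm}'\equiv-g_{c,\pm}+\gamma(\bar g\pm\operatorname{Re}\hat g)$. Put $Z=\gamma Z_1/(1-\mu)=|Z|e^{i\varphi}$. Subtracting a particular solution and applying (4) gives

$$g_{c,\pm}\equiv Z_0e^{-(1-\gamma)\tau}\pm\operatorname{Re}(Ze^{-\mu\tau}).$$

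Consequently

$$\max_\pm g_{c,\pm}\equiv Z_0e^{-(1-\gamma)\tau}+\psi(\tau),\qquad\psi(\tau)=|Z|e^{-\varrho\tau}\,|\cos(\omega\tau-\varphi)|.$$

*The state $\ell$ filters this signal.* Let $\Lambda=\pi/\omega$, and use the formula for $\psi$ on the whole real line. For $\nu\in\mathbb C$ define

$$k_\nu(\tau)=\int_{\tau-\Lambda}^\tau e^{-\nu(\tau-u)}\psi(u)\,du.$$

Since $\psi(\tau-\Lambda)=e^{\varrho\Lambda}\psi(\tau)$, we have $k_\nu'=-\nu k_\nu+(1-e^{(\varrho-\nu)\Lambda})\psi$.

For $\nu\in[1/2,1]$ choose $q=(1-\nu)/\gamma$, which is less than $1$. At $\ell$, equation (3) becomes

$$g_\ell'\equiv-\nu g_\ell+\gamma(1-q)\bigl(Z_0e^{-(1-\gamma)\tau}+\psi\bigr).$$

By (4),

$$g_\ell\equiv Z_0e^{-(1-\gamma)\tau}+\frac{\gamma(1-q)}{1-e^{(\varrho-\nu)\Lambda}}\,k_\nu.$$

Both $g_\ell$ and $e^{-(1-\gamma)\tau}$ are erased, so $k_\nu$ is erased. The joint law of $b$ and $Z$ does not depend on $q$. Thus the single random entire function $G_t(\nu)=\langle b_t,k_\nu\rangle$ satisfies

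$$G_t(\nu)\preceq t^{-\beta}\tag{10}$$

for every $\nu\in[1/2,1]$.

*The bound extends to complex $\nu$.* For $\nu$ in a compact set and $\tau\ge0$ we have $|k_\nu(\tau)|\le C|Z|$. By (7), $\sup|G_t|\preceq t^{1/2}$ on that set.

The map $\nu(w)=\frac34+\frac18(w+1/w)$ sends the unit circle onto $[1/2,1]$, and its exterior onto the complement of this interval. Fix $|w_0|>1$ and apply Lemma 3.6 to $G_t(\nu(w))$ on the annulus $1<|w|<r$, where $r>|w_0|$. The outer circle has harmonic measure $\log|w_0|/\log r$, which tends to zero as $r\to\infty$. Hence (10) holds for every $\nu\in\mathbb C$.

*Resonance isolates each harmonic.* Take $\nu=\varrho+2im\omega$ with $m\in\mathbb Z$. The function $e^{\nu u}\psi(u)$ then has period $\Lambda$, so

$$k_\nu(\tau)=e^{-\nu\tau}\,\frac{|Z|e^{2im\varphi}}{\omega}\int_{-\pi/2}^{\pi/2}e^{2imx}\cos x\,dx=e^{-\nu\tau}\,\frac{2(-1)^{m+1}|Z|e^{2im\varphi}}{\omega(4m^2-1)}.$$

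The coefficient vanishes only when $Z=0$. Let $E_t=\{|\phi_t(\nu)|>t^{-\beta+\epsilon}\}$, an event in $\mathcal G$. By (10),

$$E\bigl[\mathbf 1_{E_t}\Pr(Z\ne0\mid\mathcal G)\bigr]=\Pr(E_t,\,Z\ne0)\to0.$$

The conditional probability is almost surely positive, so $\Pr(E_t)\to0$.

This conclusion concerns only the law of $b$, which does not depend on $\omega$. Every real number equals $2m\omega$ for some $m\in\mathbb Z$ and $\omega\in(0,\omega_0]$. Therefore $\phi_t(\nu)\preceq t^{-\beta}$ at every point of the line $\operatorname{Re}\nu=\varrho$.

Finally, apply Lemma 3.6 on the half-plane $\operatorname{Re}\nu<\varrho$ to

$$t^\nu\phi_t(\nu)=\sum_sb_{t,s}(t/s)^\nu.$$

This function is bounded there by $t^{\varrho+1/2}\|b_t\|_2$, so the lemma gives $\phi_t(0)\preceq t^{\varrho-\beta}$. By (7), $\phi_t(0)\to1$ in probability. Hence $\beta\le\varrho$. $\square$

**Step 5. Proof of Theorem 3.2.** Put $\mu_1=1-\gamma$ and $\mu_2=\mu_1+\delta$, where $\delta>0$ and $\mu_1+2\delta<\min(\beta,1/2)$. The states are $0,1,2,c,o$.

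- States $0$ and $1$ are absorbing. State $2$ moves to $0$ with probability $\delta/\gamma$ and otherwise stays. All three pay $\xi_s$.
- State $c$ pays $0$. Its actions $+$ and $-$ lead to $1$ and $2$ respectively.

The two MDPs are the versions (B$_c$) and (C$_c$). Suppose both mean errors are $O(t^{-\beta})$. Then (7) holds.

In version (B$_c$), changing the signs of all rewards preserves the law of the run. It changes $D_t$ in (6) to $-D_t$, and $V_s(c)$ to $-\min_\pm Q_s(c,\pm)$. Adding the errors of the original and the sign-changed run gives

$$E\,\Bigl|\sum_sb_{t,s}\,\bigl|Q_{s-1}(c,+)-Q_{s-1}(c,-)\bigr|\Bigr|=O(t^{-\beta}).\tag{11}$$

By Lemma 3.5(b), $g_y\equiv A_ye^{-\mu_1\tau}$ for $y=0,1$, and $g_2-g_0\equiv A_2e^{-\mu_2\tau}$. Equations (3) and (4) then give

$$g_{c,+}-g_{c,-}\equiv Z_1e^{-\mu_1\tau}-Z_2e^{-\mu_2\tau},\qquad Z_1=A_1-A_0,\quad Z_2=\frac{\gamma A_2}{1-\mu_2}.$$

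Condition on $\mathcal G$. The vector $(Z_1,Z_2)$ is a limit of linear images of uniform points in centred cubes, so its law is symmetric and log-concave. This law is not carried by a line. Indeed, $A_1$ is independent of $(A_0,A_2)$, and by Lemma 3.5(b) neither $A_1$ nor $A_2$ vanishes identically.

A log-concave law on $\mathbb R^2$ that is not carried by a line has a log-concave density (Borell, 1975). By symmetry, this density is at least $\epsilon_0$ on $[-\epsilon_0,\epsilon_0]^2$, for some $\mathcal G$-measurable $\epsilon_0>0$.

Let $F_t(z_1,z_2)=\sum_sb_{t,s}|z_1s^{-\mu_1}-z_2s^{-\mu_2}|$. The sum in (11) differs from $F_t(Z_1,Z_2)$ by at most $\|b_t\|_2\cdot\widetilde O(1)$. Hence $E[\,|F_t(Z_1,Z_2)|\mid\mathcal G]\preceq t^{-\beta}$. Since $F_t$ is positively homogeneous, the density bound yields

$$\int_0^2|F_t(x,1)|\,dx\preceq t^{-\beta},\qquad F_t(x,1)=\sum_sb_{t,s}s^{-\mu_1}|x-s^{-\delta}|.$$

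Let $\chi_t(x)$ equal $x^{-\mu_1/\delta}$ on $[t^{-\delta},1]$, cut off smoothly so that it is supported in $[t^{-\delta}/2,2]$ and $|\chi_t''|\le Ct^{\mu_1+2\delta}$. Using $\int\chi_t''(x)|x-x_0|\,dx=2\chi_t(x_0)$, we get

$$2\sum_sb_{t,s}=\int_0^2\chi_t''(x)F_t(x,1)\,dx\preceq t^{\mu_1+2\delta-\beta}.$$

The exponent is negative, which contradicts (7). $\square$

**Step 6. A conformal map, and the proof of Theorem 3.3(b).** Consider the lens

$$K=\{z:|z+\tfrac12|\le\gamma,\ |z-\tfrac12|\le\gamma\}.$$

Its vertices are $\pm iH$, where $H=\frac12\tan\theta$. The map $z\mapsto(z-iH)/(z+iH)$ sends the exterior of $K$, including $\infty$, onto the sector $|\arg|<\pi-\theta$. Put $\lambda=\pi/(\pi-\theta)$ and define the Kármán–Trefftz map $f$ by

$$\frac{f(z)-i\lambda H}{f(z)+i\lambda H}=\Bigl(\frac{z-iH}{z+iH}\Bigr)^\lambda.$$

The formula gives the following properties.

1. The map $f$ is conformal from $\mathbb C\setminus K$ onto $\mathbb C\setminus[-i\lambda H,i\lambda H]$. It commutes with conjugation and preserves the sign of the real part. Also, $\operatorname{Re}f(z)\to0$ as $z$ approaches $K$.
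2. It maps $\Omega=\{\operatorname{Re}z>0\}\setminus K$ onto the right half-plane. Its inverse extends continuously to the closed half-plane and sends the imaginary axis to $\partial\Omega$.
3. For large $|z|$, and for real $z>\gamma-\frac12$, we have $f(z)=\lambda H\cot(\lambda\arctan(H/z))$. Thus $f(z)=z+O(1/z)$ and $f(1/2)=\kappa(\gamma)$.

The function $\operatorname{Re}(z-f(z))$ is bounded, harmonic and nonconstant in $\Omega$, with boundary values in $[0,\gamma-\frac12]$. Evaluating it at $1/2$ shows that $1-\gamma<\kappa(\gamma)<1/2$.

Now let $\beta>\kappa(\gamma)$. Choose $n$ so large that $\gamma'=\gamma\cos(\pi/n)$ satisfies $\gamma'>1/2$ and $\kappa(\gamma')<\beta$. In the rest of this step, $f$ and $\Omega$ are built from $\gamma'$.

Consider all random walks on $Y=\mathbb Z/n\mathbb Z$ with rewards $\xi_s$, and all attachments of $o$. Suppose the error is $\preceq t^{-\beta}$ on all of them. The eigenvalue of $P_Y$ on the vector $e^{2\pi iy/n}$ ranges over the convex hull of the $n$-th roots of unity. This hull contains the disc of radius $\cos(\pi/n)$. Lemma 3.5(a) therefore gives $\phi_t(\frac12-z)\preceq t^{-\beta}$ whenever $\operatorname{Re}z>0$ and $|z+\frac12|\le\gamma'$.

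For $\operatorname{Re}z\ge0$, Cauchy–Schwarz gives

$$|\phi_t(\tfrac12-z)|\le\|b_t\|_2\,(1+\log t)^{1/2}\,t^{\operatorname{Re}z}.\tag{12}$$

This covers the imaginary axis, so $\phi_t(\frac12-z)\preceq t^{-\beta}$ on all of $\partial\Omega$.

Since $f^{-1}(w)-w$ is bounded, (12) also shows that Lemma 3.6 applies to $t^{-w}\phi_t(\frac12-f^{-1}(w))$ on the right half-plane. At $w=\kappa(\gamma')$ it gives $\phi_t(0)\preceq t^{\kappa(\gamma')-\beta}$, contradicting (7). $\square$

**Step 7. The optimal read-out: proof of Theorem 3.3(a) and (c).** Let $f$ again be built from $\gamma$, and put $L=\log t$. Define

$$w_t(u)=\frac1{2\pi i}\oint e^{Lf(z)-uz}\,dz,\qquad\mathcal A_t[h]=h(L)+\int_0^Lw_t(u)h(u)\,du,$$

where the contour surrounds $K$. The kernel $w_t$ is real. The read-out is

$$\bar Q_t=\frac{\mathcal A_t\bigl[e^{u/2}Q_{\lfloor e^u\rfloor}\bigr]}{\mathcal A_t\bigl[e^{u/2}\bigr]},\tag{13}$$

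with $\bar Q_t=Q_t$ if the denominator vanishes.

Fix $\epsilon>0$, and let $\Gamma$ be the boundary of

$$\{|z+\tfrac12|\le\gamma+\delta\}\ \cup\ \{|z|\le r,\ \operatorname{Re}z\le0\}.$$

For small $\delta>0$ and large $r$, the point $1/2$ lies outside $\Gamma$. By properties 1 and 3, we can also ensure that $\operatorname{Re}f(z)\le\epsilon$ and $\operatorname{Re}(f(z)-z)\le\epsilon$ on $\Gamma$. Hence

$$|e^{Lf(z)-uz}|\le t^\epsilon\qquad(z\in\Gamma,\ 0\le u\le L).\tag{14}$$

In particular, $|w_t(u)|\le Ct^\epsilon$ on $[0,L]$.

In a tie-free MDP, $TQ-Q^*=\gamma P_*(Q-Q^*)$ near $Q^*$, where $P_*$ is a stochastic matrix on the pairs. By Step 1, $g(u)$ stays in this neighbourhood after a time $u_0$ for which $e^{u_0}$ has finite moments. By (3), the function $h(u)=e^{u/2}(g(u)-Q^*)$ therefore satisfies

$$h'=Mh+\rho,\qquad M=\gamma P_*-\tfrac12I,\qquad\rho(\log t)=\widetilde O(1).\tag{15}$$

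The spectrum of $M$ lies inside $\Gamma$. Put

$$J(u)=\frac1{2\pi i}\oint_\Gamma e^{Lf(z)-uz}(zI-M)^{-1}\,dz.$$

Then $J'+JM=-w_tI$. Also $J(L)=I$, because at $u=L$ the integrand is analytic outside $\Gamma$ and equals $I/z+O(z^{-2})$ at infinity. Integrating $(Jh)'$ and using (14) gives

$$\mathcal A_t[h]=J(0)h(0)+\int_0^LJ(u)\rho(u)\,du=\widetilde O(t^\epsilon).\tag{16}$$

By (3) and the bound on $w_t$, replacing $g(u)$ by $Q_{\lfloor e^u\rfloor}$ in $h$ changes (16) by $\widetilde O(t^\epsilon)$.

For the denominator, use the identity in (16) with $M=\frac12$, $h=e^{u/2}$, $\rho=0$ and a contour that also surrounds $1/2$. Shrinking this contour to $\Gamma$ picks up one residue:

$$\mathcal A_t[e^{u/2}]=t^{f(1/2)}+\frac1{2\pi i}\oint_\Gamma\frac{t^{f(z)}}{z-\frac12}\,dz=t^{\kappa(\gamma)}+O(t^\epsilon).$$

The read-out (13) does not depend on $\epsilon$, so (a) follows.

For (c), equation (15) gives

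$$g(\tau+1)-Q^*\equiv e^{\gamma P_*-I}\bigl(g(\tau)-Q^*\bigr).$$

The matrix $e^{\gamma P_*-I}$ has spectral radius less than one. Let $\sum_{k=0}^dc_kz^k$ be the product of the characteristic polynomials of these matrices over the list, normalized so that $\sum_kc_k=1$. The Cayley–Hamilton theorem gives

$$\sum_{k=0}^dc_kQ_{\lfloor te^{k-d}\rfloor}=Q^*+\widetilde O(t^{-1/2})$$

in each MDP of the list. $\square$

## 4 DISCUSSION AND CONCLUSIONS

Szepesvári (1997) suggested that a modified definition of $R$ would make his bound tight. Under independent sampling and for $\gamma>1/2$, the tight value is $R=1$. It remains tight in the worst case when the last iterate is replaced by any linear read-out. The gap he pointed out between Q-learning and model-based estimation therefore cannot be closed by such read-outs. This is true even for tie-free MDPs, because $\kappa(\gamma)<1/2$.

The two exponents have a geometric explanation. Without ties, the error modes $t^{-\mu}$ lie in the disc $|1-\mu|\le\gamma$, and noise fills the half-plane $\operatorname{Re}\mu\ge1/2$. A read-out must suppress both regions while preserving the constant mode $\mu=0$, and $\kappa(\gamma)$ measures how well this can be done. One tie forces the read-out to suppress whole vertical lines arbitrarily close to $\operatorname{Re}\mu=1-\gamma$, and no gain remains.

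The results have definite limits. In Theorems 3.1(b) and 3.3(b), the bad MDP depends on the read-out and on $\beta$. Theorem 3.2 removes the dependence on the read-out, but only for the mean error. We have not treated Markovian sampling, or nonlinear schemes such as Aitken's and Anderson's, whose weights depend on the observed values. Some restriction on the estimate is unavoidable, since a procedure that sees all rewards and transitions can simply estimate the model.
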